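# Honest Inference on Unit-Specific Slopes in Large Panels with an Unknown Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of not knowing the number of latent factors for inference on unit-specific slopes. There are $N$ randomly sampled units and $T$ periods, with $T\to\infty$ and $T/N\to0$. An interval must cover the slope of a sampled unit whenever there are at most $\bar M$ factors, of any strength. Given known bounds on the idiosyncratic components, we construct an interval that does so in finite samples. With sub-Gaussian data and a bounded true number of factors, at most $(T-\bar M)/2$, its length has order
$$\ell=\Big\{\frac1{T-\bar M}+\frac{\bar M}{\max\{N,(T-\bar M)\sqrt N\}}\Big\}^{1/2}.$$
No valid interval has a smaller order, even with no factors and Gaussian white noise. In particular, allowing for $T/2$ factors is compatible with $\sqrt T$-inference if and only if $T^2=O(N)$. Suppose also that $\bar M=o(T)$ and that the errors are Gaussian with approximately stationary, unit-specific covariances. Then a valid interval can match the unfeasible GLS interval to first order if and only if $\bar M=o(\sqrt N)$.

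## 1 Introduction

This paper asks how far inference on heterogeneous slopes can be *agnostic* about the number of latent factors in a panel.

The question comes from Avarucci and Zaffaroni (2019), henceforth AZ. They weight each unit's regression by the inverse of a $T\times T$ residual covariance matrix. The resulting GLS estimator is $\sqrt T$-consistent and asymptotically normal when $T^3/N^2\to0$, and it uses neither the number of factors $M$ nor a bound on it. Their theory, however, holds $M$ fixed and takes the factors to be strong. A researcher who cannot bound $M$ needs an *honest* interval, whose coverage holds uniformly over all the factor structures she cannot exclude. She would also like it to be short when there are in fact few factors.

It is not obvious that such an interval exists. After $\bar M$ principal components are removed, the natural bound on the remaining bias has order $\bar M/T$. This exceeds the standard error once $\bar M\gg\sqrt T$, and it does not shrink when $\bar M$ is proportional to $T$.

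We solve the problem for randomly sampled units with $T/N\to0$. Coverage is averaged over the draw of the unit, and a bound on the idiosyncratic components is taken as known. There are three main results.

*First*, the data can certify that the remaining bias is small, without revealing the factors that cause it. This gives an interval with finite-sample coverage for every $\bar M\le T-2K$, where $K$ is the number of regressors. With sub-Gaussian data and a bounded true number of factors $M\le(T-\bar M)/2$, its length has order $\ell$. If $\bar M/T$ stays away from one, it is computed by one semidefinite program, and
$$\ell\asymp T^{-1/2}\big(1+\bar M/\sqrt N\big)^{1/2}.$$

*Second*, this order is optimal. The lower bound holds at designs with Gaussian white noise and few factors, even if those factors are strong or absent. For $\bar M=T/2$ the optimal length is $T^{-1/2}+N^{-1/4}$. In the range $T^{3/2}\ll N\ll T^2$, which AZ's rate condition allows, every conventional $\sqrt T$-interval then has worst-case coverage tending to zero.

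*Third*, we find when honesty is free. Let $\bar M=o(T)$, and let the errors be Gaussian and approximately stationary. When the true number of factors is bounded, an honest interval can match the GLS interval that knows the common components and the unit's own error covariance exactly when $\bar M=o(\sqrt N)$. The number of factors that can be left unspecified is thus set by the cross-section, although each slope is estimated from a time series.

Two strands of literature are related.

The first concerns panels with interactive effects. Unit-specific slopes are studied by Pesaran (2006), Ando and Bai (2015), Li, Cui and Lu (2020) and AZ, and by Kaddoura (2026) for fixed $N$. These papers hold the number of factors fixed. For a common slope, Moon and Weidner (2015) allow the number of strong factors to be overstated, and Beyhum and Gautier (2020) allow a growing number of non-strong factors. The closest works are Zhu (2019) and Armstrong, Weidner and Zeleneev (2022), also for a common slope. Zhu shows that uncertainty about the number of weak factors costs efficiency. Armstrong, Weidner and Zeleneev construct honest intervals with a bias allowance proportional to the assumed number of factors; Freeman (2026) studies their local power. Heterogeneity raises a different difficulty. The biases of different units can have opposite signs, and so leave no trace in the second moments of the panel.

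The second strand concerns adaptive confidence sets (Li, 1989; Low, 1997; Cai and Low, 2004). The idea of estimating a quadratic functional in order to bound a bias is taken from this literature, for instance Robins and van der Vaart (2006). Luo and Gao (2024) and Wang, Chai and Gao (2026) ask the analogous question for a location parameter with an unknown fraction of contaminated observations. Our notion of coverage follows Armstrong, Kolesár and Plagborg-Møller (2022).

Section 2 sets out the model, and Section 3 gives the intervals and the theorems. Section 4 explains the main technical ideas, and Section 5 concludes. Appendix A states four lemmas, Appendix B derives the theorems from them, and Appendix C proves the lemmas.

We write $\|A\|$ and $\|A\|_{sp}$ for the Frobenius and spectral norms, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. All projections are orthogonal. A random vector $\xi$ is $\kappa$-sub-Gaussian if $\|a'\xi\|_{\psi_2}\le\kappa\|a\|$ for all $a$. The generic constant $C$ depends only on $\kappa$, $K$ and $\alpha$, introduced below. All limits are taken as $T\to\infty$ and $T/N\to0$.

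## 2 Model: definitions and assumptions

For $i=1,\dots,N$ we observe a $T$-vector $y_i$ and a $T\times K$ matrix $X_i$ satisfying
$$y_i=X_i\beta_i+u_i,\qquad u_i=Fb_i+\varepsilon_i. \tag{2.1}$$
The factor matrix $F$ is non-random, or conditioned upon, and its entries are unrestricted. A *design* consists of $F$ and the law of one unit, and may change with $(N,T)$. The number $K$ is fixed. The constant $\kappa$ is known, and exceeds a threshold that depends only on $K$.

**Assumption 2.1 (sampling and exogeneity).** The units are i.i.d., with
$$E(\varepsilon_i\mid X_i,\beta_i,b_i)=0,\qquad E(\varepsilon_i\varepsilon_i'\mid X_i,\beta_i,b_i)\le\kappa I_T.$$

**Assumption 2.2 (regressors).** For every non-random projection $Q$ of rank $q\ge K$ with $QF=0$, and every $\tau>0$,
$$\Pr\{\lambda_{\min}(X_i'QX_i)\le\tau q\}\le\kappa\sqrt\tau.$$

**Remark 2.1.** Slopes, loadings and regressors may be arbitrarily dependent, and nothing need be stationary. Assumption 2.2 asks that the regressors vary outside the factor space. It holds when $X_i=F\Gamma_i+V_i$ and the columns of $V_i$ are independent centred Gaussian vectors with covariance at least $I_T/2$. Indeed, $\lambda_{\min}(V_i'QV_i)$ is at least $1/K$ times the smallest squared distance from a column of $QV_i$ to the span of the others. Each such squared distance stochastically dominates $\chi^2_{q-K+1}/2$.

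**Assumption 2.3 (tails).** $X_i=F\Gamma_i+V_i$, and each unit has a type $\theta_i$ that includes $(\beta_i,\Gamma_i,b_i)$.

(a) $\|\beta_i\|\le\kappa$. The vector $b_i$ and the columns of $\Gamma_i$ are $\kappa$-sub-Gaussian, and $E(\Gamma_i\Gamma_i'+b_ib_i')\ge\kappa^{-1}I$.

(b) Given $\theta_i$, the vectors $\operatorname{vec}V_i$ and $\varepsilon_i$ are independent, centred and $\kappa$-sub-Gaussian.

**Remark 2.2.** The lower bound in (a) only normalises the loadings. Factor strength is carried by $F$ and remains arbitrary. A factor may enter only the regressors or only the errors.

For the last assumption, fix known projections $E_1,\dots,E_L$ that sum to $I_T$, each of rank at least $T/(2L)$. Fix also a sequence $\eta\to0$ with $\eta\ge N^{-1/4}$.

**Assumption 2.4 (error covariance).** Given $\theta_i$, $\varepsilon_i\sim\mathcal N(0,\Xi_i)$, where $\kappa^{-1}I\le\Xi_i\le\kappa I$ and
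$$\min_{f\in\mathbb R^L}\Big\|\Xi_i-\sum_hf_hE_h\Big\|\le\eta\sqrt T.$$

**Remark 2.3.** In the leading case the $E_h$ project on frequency bands, and $L\to\infty$ slowly. For stationary errors whose autocovariances satisfy $\sum_j|j||\xi_i(j)|\le\kappa$, circulant approximation bounds the minimum by $C(1+\sqrt T/L)$. The spectral density may differ across units. This is the sense of "approximately stationary" above.

Among designs with at most $M$ factors, define three nested classes:

- $\mathcal P(M)$ satisfies Assumptions 2.1–2.2;
- $\mathcal R(M)$ satisfies Assumptions 2.1–2.3;
- $\mathcal G(M)$ satisfies Assumptions 2.1–2.4.

A *reference design* is a member of $\mathcal G(M)$ in which $V_i$ and $\varepsilon_i$ have i.i.d. standard normal entries independent of $\theta_i$, and Assumption 2.3(a) holds with $\kappa/4$ in place of $\kappa$.

The target is $\beta_{11}$, the first slope of unit 1. Fix $\alpha\in(0,1/2)$. An interval $\mathcal I$ is *honest* over a class if
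$$\liminf\ \inf\ \Pr(\beta_{11}\in\mathcal I)\ge1-\alpha,$$
where the infimum is over the class. If the same rule is applied to each unit in turn, this probability is the expected fraction of slopes covered.

**Remark 2.4.** Observed common regressors $D$, such as an intercept, can be removed as in AZ by premultiplying by $D_\perp'$. The assumptions then refer to the transformed model.

## 3 Intervals: definitions and asymptotics

Let $1\le\bar M\le T-2K$ be the number of factors allowed for, and put
$$d=T-\bar M,\qquad \ell^2=\frac1d+\frac{\bar M}{\max\{N,d\sqrt N\}}.$$
From units $2,\dots,N$ take disjoint groups $J_0,J_1,J_2$, each of size $n=\lfloor(N-1)/3\rfloor\ge1$.

*Step 1: projection.* Let $\Pi$ project off the $r$ leading eigenvectors of $\sum_{j\in J_0}(X_jX_j'+y_jy_j')$.

*Step 2: unit regressions.* For $j\notin J_0$, take a weight matrix $W_j=\sum_hw_{jh}E_h$. The weights $w_{jh}\in[\kappa^{-1},\kappa]$ are computed from $(\Pi X_j,\Pi y_j)$ by a common rule. Set
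$$Z_j=\Pi W_j\Pi X_j,\qquad\hat\beta_j=(Z_j'X_j)^{-1}Z_j'y_j,\qquad e_j=\Pi(y_j-X_j\hat\beta_j).$$

*Step 3: certificate.* Define
$$\nu_j=\max\{T,\ \|e_j\|\|Z_j\|,\ T^2\|(Z_j'X_j)^{-1}\|_{sp}\},\qquad S_j=e_j(\operatorname{vec}Z_j)'/\nu_j.$$
Then $\|S_j\|\le1$, and $\langle S_j,S_l\rangle=(e_j'e_l)\operatorname{tr}(Z_j'Z_l)/(\nu_j\nu_l)$. Let
$$\hat g=\max\ \frac1{n^2}\sum_{j\in J_1}\sum_{l\in J_2}\langle S_j,S_l\rangle\,a_j'a_l,\qquad \hat c=(\hat g+n^{-3/2})^{1/2}. \tag{3.1}$$
The maximum is over unit vectors $a_j,a_l\in\mathbb R^{2n}$, so this is a semidefinite program.

### 3.1 The optimal length

Take $r=\lfloor d/2\rfloor$, $q=d-r$ and $W_j=I_T$. Define
$$\hat R=\max_Q\ \frac1{n+1}\sum_{j\in J_1\cup\{1\}}\frac{\|Z_j'Qe_j\|}{\nu_j},$$
where $Q$ ranges over projections of rank $q$. With $C_*=2^{11}K\kappa^2/\alpha^4$, set
$$\mathcal I^H=\hat\beta_{11}\pm C_*\Big[\frac1{\sqrt q}+\frac{\nu_1}{q}\min\big\{\hat c\sqrt{\min(\bar M,q)},\ \hat R\big\}\Big]. \tag{3.2}$$

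**Theorem 3.1.**

(i) *(Coverage.)* For all $N\ge4$ and every design in $\mathcal P(\bar M)$, $\Pr(\beta_{11}\in\mathcal I^H)\ge1-\alpha$.

(ii) *(Length.)* Along any sequence of designs in $\mathcal R(M)$ with $M\le\min(\bar M,d/2)$, the length of $\mathcal I^H$ is $O_p(\sqrt{1+M}\,\ell)$.

If $\bar M/T$ is bounded away from one, both statements hold with $\hat R$ omitted from (3.2).

**Theorem 3.2.** Consider any sequence of reference designs with $M\le\min(\bar M,d)/2$.

(i) *(Optimality.)* For every $\epsilon>0$ there is $c_\epsilon>0$ such that every interval honest over $\mathcal P(\bar M)$ satisfies, along this sequence,
$$\liminf\ \Pr(\text{length}\ge c_\epsilon\ell)\ge1-2\alpha-\epsilon.$$

(ii) *(Failure of shorter intervals.)* Suppose $d\ell^2\to\infty$. If both endpoints of an interval equal $\beta_{11}+o_p(\ell)$ along this sequence, then its worst-case coverage over $\mathcal G(\bar M)$ tends to zero.

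**Remark 3.1.** For bounded $M$, the two theorems give the following orders.

| Factors allowed for | Optimal length |
|---|---|
| $\bar M\le\min(\sqrt N,T/2)$ | $T^{-1/2}$ |
| $\sqrt N\le\bar M\le T/2$ | $(\bar M/T)^{1/2}N^{-1/4}$ |
| $\bar M\ge T/2$ and $d\ge\sqrt N$ | $(T/d)^{1/2}N^{-1/4}$ |
| $\bar M\ge T/2$ and $d\le\sqrt N$ | $d^{-1/2}+(T/N)^{1/2}$ |

In particular, honest intervals can shrink as soon as $T-\bar M\to\infty$, however slowly.

**Remark 3.2.** Let $\sqrt N\ll\bar M\le T/2$. Part (ii) then applies to any estimator that is $\sqrt T$-consistent along one sequence of reference designs and is reported with $O_p(T^{-1/2})$ standard errors. This does not contradict AZ, whose theorem fixes $M$. It shows that a procedure can avoid using a bound on $M$ and still need one for its validity.

### 3.2 Efficiency

Suppose one knew $\Xi_1$ and observed unit 1 without its common components. The unfeasible GLS interval would be
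$$\mathcal I^U=\beta_{11}+\big[(V_1'\Xi_1^{-1}V_1)^{-1}V_1'\Xi_1^{-1}\varepsilon_1\big]_1\pm z\big[(V_1'\Xi_1^{-1}V_1)^{-1}\big]_{11}^{1/2},$$
where $z$ is the normal $1-\alpha/2$ quantile. This benchmark uses the unit's own covariance, whereas AZ's unfeasible estimator uses the cross-sectional average. An interval is *equivalent* to $\mathcal I^U$ if the corresponding endpoints differ by $o_p(T^{-1/2})$.

Now take $r=\bar M$, and use band weights in the manner of Hannan (1963). Let $e_j^0$ be the Step 2 residual with identity weights. Let $\hat f_{jh}$ be $\|E_he_j^0\|^2/\operatorname{tr}E_h$, truncated to $[\kappa^{-1},\kappa]$, and put $w_{jh}=1/\hat f_{jh}$. With $\varphi=(\bar M/T+\bar M/\sqrt N)^{1/2}$, define
$$\mathcal I^{GLS}=\hat\beta_{11}\pm\Big\{z\big[(Z_1'X_1)^{-1}\big]_{11}^{1/2}+\varphi^{-1/2}\,\frac{\sqrt{\bar M}\,\nu_1\hat c}{T}\Big\}. \tag{3.3}$$

**Theorem 3.3.** Let $\bar M/T\to0$.

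(i) *(Sufficiency.)* Suppose $\bar M/\sqrt N\to0$, and $L$ grows slowly enough that $L^4\varphi\to0$. Then $\mathcal I^{GLS}$ is honest over $\mathcal G(\bar M)$. It is equivalent to $\mathcal I^U$ along every sequence in $\mathcal G(M)$ with $M\le\bar M$ and $ML^4\varphi\to0$, in particular when $M$ is bounded.

(ii) *(Necessity.)* Suppose $\bar M/\sqrt N\not\to0$, and take any sequence of reference designs with $M\le\bar M/2$. No interval honest over $\mathcal G(\bar M)$ is equivalent to $\mathcal I^U$ along that sequence.

## 4 Technical contributions

Let $Q$ project on a subspace of $\operatorname{range}(\Pi)$ that is orthogonal to $F$ and has dimension $q=T-r-\bar M$. Then $\Pi-Q$ has rank $\bar M$. Since $Qe_1=Q\varepsilon_1-QX_1(\hat\beta_1-\beta_1)$ and $Z_1'e_1=0$,
$$(Z_1'QX_1)(\hat\beta_1-\beta_1)=Z_1'Q\varepsilon_1-Z_1'Qe_1,\qquad Z_1'Qe_1=-Z_1'(\Pi-Q)e_1. \tag{4.1}$$
The term $Z_1'Qe_1$ is a Hausman (1978) contrast between $\hat\beta_1$ and an estimator that removes every factor. We do not know $Q$. However, each coordinate of $Z_1'Qe_1/\nu_1$ is a linear functional of the observed matrix $S_1$. Conditionally on the units in $J_0$, therefore,
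$$E\frac{\|Z_1'Qe_1\|}{\nu_1}\le K\chi\sqrt{\min(\bar M,q)},\qquad\chi:=\max_{\|B\|\le1}E|\langle S_1,B\rangle|. \tag{4.2}$$
One number thus controls the bias from every possible factor space.

The first difficulty is to bound $\chi$ from the data. The $S_j$ have $KT^2$ entries, possibly many more than $N$. The sample analogue of $\chi^2$ overfits by an amount of order $1/N$, which would give length $(T/N)^{1/2}$ at $\bar M=T/2$ when $N\le T^2$. The statistic (3.1) uses only products across two independent groups. This reduces the overfit to $1/(T\sqrt N)$ and gives length $N^{-1/4}$. Lemma A.1 shows that it still bounds $\chi$, for every distribution of the $S_j$. The use of Grothendieck's inequality follows Alon and Naor (2006) and Guédon and Vershynin (2016).

The second difficulty is to hide many factors. Lemma A.4 uses a uniformly random factor space, and gives each unit's confounding a random sign. The slope is shifted to offset the confounding, and the idiosyncratic covariances are adjusted so that all second moments of the data are unchanged. The factors then show only in moments of order four and higher. Bounding the likelihood ratio requires a cancellation in the trace of an alternating product of random projections, uniformly in their rank.

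## 5 Concluding remarks

Inference on unit-specific slopes can be almost entirely agnostic about the number of factors, at a price that is now known up to constants. Up to order $\min(\sqrt N,T/2)$ factors can be allowed for without losing the $\sqrt T$ rate. Beyond that, honest intervals still shrink, but more slowly in general.

The results have limits. Units are independent, whereas AZ allow weak cross-sectional dependence. Coverage is not conditional on a unit's loadings. The least favourable designs are slightly non-stationary, so imposing exact stationarity could change the answer. The constant $C_*$ is very conservative, and we do not claim that the factor $\sqrt{1+M}$ is optimal. We know no polynomial-time method for $\hat R$, which is needed only when $\bar M/T$ approaches one. The best constant when $\bar M$ is proportional to $T$ remains open.

# Appendices

## A Central lemmas

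We use four standard facts. Throughout, $\sigma_j$ are independent uniform signs.

**(F1)** *Grothendieck's inequality* (see Alon and Naor, 2006). For a real matrix $G$, the maximum of $\sum G_{jl}a_j'\tilde a_l$ over unit vectors is at most twice its maximum over scalar signs.

**(F2)** *Symmetrisation and contraction* (Ledoux and Talagrand, 1991, Chapters 4 and 6). For i.i.d. bounded $S_j$ and a bounded set $\mathcal B$, with $\bar S_\sigma=n^{-1}\sum_j\sigma_jS_j$,
$$E\sup_{B\in\mathcal B}\frac1n\sum_j|\langle S_j,B\rangle|\le\sup_{B\in\mathcal B}E|\langle S_j,B\rangle|+2E\sup_{B\in\mathcal B}\langle\bar S_\sigma,B\rangle.$$
Also, $E\|\sum\sigma_jt_jA_j\|\le\max_j|t_j|\,E\|\sum\sigma_jA_j\|$ for fixed scalars $t_j$ and matrices $A_j$, in any norm.

**(F3)** *Sub-Gaussian products* (Bernstein's inequality on a net; Vershynin, 2018, Chapters 2 and 4). Let $(a_j,\tilde a_j)$ be independent pairs of $C$-sub-Gaussian vectors in $\mathbb R^p$. With probability at least $1-2e^{-t}$,
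$$\Big\|\frac1n\sum_j(a_j\tilde a_j'-Ea_j\tilde a_j')\Big\|_{sp}\le C\Big(\sqrt{\frac{p+t}n}+\frac{p+t}n\Big).$$

**(F4)** *Concentration on $SO(T)$.* Haar measure satisfies a logarithmic Sobolev inequality with constant $C/T$ (Meckes, 2019, Chapter 5). Hence a 1-Lipschitz function exceeds its median by $x$ with probability at most $2e^{-Tx^2/C}$. By Bobkov and Götze (1999, Theorem 2.1), every smooth $f$ also satisfies $Ee^{f-Ef}\le Ee^{C\|\nabla f\|^2/T}$.

**Lemma A.1 (certificate).** Let the $S_j$ be i.i.d. with $\|S_j\|\le1$. Define $\chi$ as in (4.2), and $\omega^2=E\langle S_j,S_l\rangle^2$ for $j\ne l$. Then

(i) $\Pr(\chi^2>8t^3\hat c^2)\le2/t^2$ for every $t\ge1$;

(ii) $E\hat g\le2\chi^2+4(\chi+\omega)/\sqrt n$.

**Lemma A.2 (projection).** There is a constant $C_0$ such that $\Pr(\|\Pi F\|_{sp}\le C_0)\to1$ along any sequence in $\mathcal R(M)$ with $M\le r$.

**Lemma A.3 (scores).** Take a design in $\mathcal R(M)$. Condition on the units in $J_0$, and suppose $\|\Pi F\|_{sp}\le C_0$. Then
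$$\chi\le CL^2\sqrt{1+M}/T,\qquad\omega\le CL/T,$$
where $L$ may be taken to be one if $W_j=I_T$. If $W_j=I_T$ and $T\le n\le T^2$, then also
$$E\hat R\le\frac CT\Big\{\sqrt{(1+M)q}+q\sqrt{T/n}\Big\}.$$

**Lemma A.4 (hidden factors).** Let $T$ be large, $T\le N$, $1\le m<T$, and
$$\rho^2\le\frac{cT}{\max\{N,\ \min(m,T-m)\sqrt N\}}. \tag{A.1}$$
Draw a projection $P$ of rank $m$ uniformly, and put $\Psi=\rho\{P-(m/T)I_T\}$. Given $P$ and the signs $\sigma_i$, draw independent pairs
$$\begin{pmatrix}v_i\\w_i\end{pmatrix}\sim\mathcal N\left(0,\begin{pmatrix}I_T&\sigma_i\Psi\\\sigma_i\Psi&I_T\end{pmatrix}\right),\qquad i=1,\dots,N.$$
Let $\mathcal L$ be the density of the marginal law of these pairs with respect to the standard normal law. There are absolute constants $c_0,C$ such that, under the standard normal law, $E\mathcal L^2\le e^{Cc}$ for all $c\le c_0$.

## B Proofs of the main theorems

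Lemmas A.1(ii), A.2 and A.3 imply that, along sequences in $\mathcal R(M)$ with $M\le r$,
$$\hat c^2=O_p\Big\{L^4(1+M)\Big(\frac1{T^2}+\frac1{T\sqrt N}\Big)\Big\}. \tag{B.1}$$
Here we used $n^{-3/2}\le1/(T\sqrt n)$, which holds once $n\ge T$.

### B.1 Proof of Theorem 3.1

*Part (i).* Condition on $J_0$ and fix $Q$ as in Section 4. Here $Z_j'QX_j=X_j'QX_j$. By Assumption 2.2 and $\Pi\ge Q$, all inverses exist almost surely. Put $\tau=(\alpha/4\kappa)^2$ and $t^2=8/\alpha$. Consider five events.

1. $\lambda_{\min}(X_1'QX_1)>\tau q$. This fails with probability at most $\alpha/4$.
2. $\|(X_1'QX_1)^{-1}X_1'Q\varepsilon_1\|^2\le4\kappa K/\{\alpha\lambda_{\min}(X_1'QX_1)\}$. By Markov's inequality given $X_1$, this fails with probability at most $\alpha/4$.
3. $\chi^2\le8t^3\hat c^2$. By Lemma A.1(i), this fails with probability at most $\alpha/4$. It implies $\chi\le16\hat c/\alpha$.
4. $\|Z_1'Qe_1\|/\nu_1\le(8/\alpha)K\chi\sqrt{\min(\bar M,q)}$. By (4.2), this fails with probability at most $\alpha/8$.
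5. $\|Z_1'Qe_1\|/\nu_1\le(8/\alpha)\hat R$. The numbers $\|Z_j'Qe_j\|/\nu_j$, $j\in J_1\cup\{1\}$, are exchangeable, and their average is at most $\hat R$. So this fails with probability at most $\alpha/8$.

On the intersection of these events, (4.1) gives
$$\|\hat\beta_1-\beta_1\|\le\Big(\frac{4\kappa K}{\alpha\tau q}\Big)^{1/2}+\frac{128K}{\alpha^2\tau}\,\frac{\nu_1}q\min\big\{\hat c\sqrt{\min(\bar M,q)},\hat R\big\}.$$
This is at most the radius in (3.2). Omitting $\hat R$ can only enlarge the interval.

*Part (ii).* The part of $\operatorname{range}(\Pi)$ orthogonal to $F$ has dimension at least $T-r-M\ge\max(q,\bar M)\ge T/3$. Assumption 2.2 therefore gives $\|(Z_1'X_1)^{-1}\|_{sp}=O_p(1/T)$. Lemma A.2 gives $\|e_1\|\|Z_1\|=O_p(T)$. Hence $\nu_1=O_p(T)$.

Since $T\min(\bar M,d)\le2\bar Md$, (B.1) with $L=1$ shows that the squared length is
$$O_p\Big\{(1+M)\Big(\frac1d+\frac{\bar M}{d\sqrt N}\Big)\Big\}.$$
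This proves the claim if $d\ge\sqrt N$ or $\bar M\le\sqrt N$.

In the remaining case $d<\sqrt N<\bar M$, so $N<T^2$ and $T<2\bar M$. If $d/T$ is bounded away from zero, then $d\sqrt N\asymp N$ and the same bound suffices. In general, the bound on $\hat R$ in Lemma A.3 gives squared length $O_p\{(1+M)/d+T/N\}$, which is $O_p\{(1+M)\ell^2\}$. ∎

### B.2 Proof of Theorem 3.2

Let $\iota$ be the first basis vector of $\mathbb R^K$.

*Case $d\ell^2\le3$.* Only part (i) is at issue. Choose a projection $Q$ of rank $d$ with $QF=0$. Put $x_i=X_i\iota$ and $\xi_i=x_i'Q\varepsilon_i/\|Qx_i\|^2$. The reference data also satisfy
$$y_i=X_i(\beta_i+\xi_i\iota)+\{Fb_i-\xi_i(I-Q)x_i\}+(\varepsilon_i-\xi_iQx_i).$$
The middle term lies in $\operatorname{range}(I-Q)$, which has dimension $\bar M$. Given $(X_i,\beta_i,b_i)$, the last term is centred Gaussian, is independent of $\xi_i$, and has covariance at most $I_T$. Assumption 2.2 is inherited, because the factor space has grown.

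This is therefore a design in $\mathcal P(\bar M)$ with the same data. An honest interval contains both $\beta_{11}$ and $\beta_{11}+\xi_1$ with probability at least $1-2\alpha-o(1)$. Since $\sqrt d\,\xi_1$ has Student's $t_d$ law, $|\xi_1|\ge c_\epsilon\ell$ with probability at least $1-\epsilon$ for small $c_\epsilon$.

*Case $d\ell^2>3$.* Put $m=\bar M-M$. Take equality in (A.1), with $c$ small, and set $\delta=\rho m/T$.

We first check that $\delta^2\ge c\ell^2/9$. The case condition implies $\bar M>2\sqrt N$, and hence $m>\sqrt N$.

- If $m\le T/2$, then $d\ge T/3$ and $\delta^2=cm/(T\sqrt N)$.
- If $m>T/2$, then $T-m\le3d/2$ and $\delta\ge\rho/2$.

In both situations $\delta^2\ge(c/6)\bar M/\max\{N,d\sqrt N\}\ge c\ell^2/9$.

Now generate data as in the reference design, but replace the pair $(V_i\iota,\varepsilon_i)$ by $(v_i,w_i)$ from Lemma A.4. All other variables are drawn as before, independently of these pairs. Write $\beta_i^0$ for the slope drawn from the reference design. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of the pairs and the other variables, before and after the replacement. By Lemma A.4, for every event $A$,
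$$|\mathbb P_1(A)-\mathbb P_0(A)|\le(e^{Cc}-1)^{1/2},\qquad\mathbb P_1(A)^2\le e^{Cc}\,\mathbb P_0(A). \tag{B.2}$$

We claim that, for each value of $P$, the new data come from a design in $\mathcal G(\bar M)$ with slopes $\beta_i^0-\sigma_i\delta\iota$. Choose a $T\times m$ matrix $F^*$ with $F^*F^{*\prime}=\rho P=\Psi+\delta I$. Take independent
$$g_i\sim\mathcal N(0,I_m),\qquad v_i^*\sim\mathcal N(0,I-\rho P),\qquad\varepsilon_i^*\sim\mathcal N(0,\Xi^*),$$
where $\Xi^*=(1-\delta+\delta^2)I+(2\delta-1)\Psi$. Direct calculation shows that
$$v_i=F^*g_i+v_i^*,\qquad w_i=-\sigma_i\delta v_i+\sigma_iF^*g_i+\varepsilon_i^*$$
have the covariance required in Lemma A.4. Since $X_i\iota=F\Gamma_i\iota+v_i$,
$$y_i=X_i(\beta_i^0-\sigma_i\delta\iota)+F(b_i+\sigma_i\delta\Gamma_i\iota)+F^*(\sigma_ig_i)+\varepsilon_i^*.$$

It remains to check the assumptions.

- The factor matrix $(F,F^*)$ has at most $\bar M$ columns.
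- The second-moment matrix of the loadings is block diagonal. One block dominates the original matrix, and the other is $2I_m$. The bounds on slopes and tails hold because the reference design uses $\kappa/4$.
- For small $c$, both $I-\rho P$ and $\Xi^*$ lie between $I/2$ and $2I$, so Remark 2.1 applies.
- The distance from $\Xi^*$ to a multiple of $I$ is at most $\|\Psi\|$, and $\|\Psi\|^2\le\rho^2\min(m,T-m)\le cT/\sqrt N\le\eta^2T$.

This proves the claim.

For part (i), an honest interval contains one of $\beta_{11}^0\pm\delta$ with $\mathbb P_1$-probability at least $1-\alpha-o(1)$. Choose $c$ so that the first bound in (B.2) is at most $\epsilon$. Under $\mathbb P_0$, the interval then contains both $\beta_{11}^0$ and one of $\beta_{11}^0\pm\delta$ with probability at least $1-2\alpha-\epsilon-o(1)$.

For part (ii), the event that the interval contains one of $\beta_{11}^0\pm\delta$ has $\mathbb P_0$-probability tending to zero. By (B.2), the same holds under $\mathbb P_1$. Coverage averaged over $P$ therefore tends to zero, and so does its infimum. ∎

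### B.3 Proof of Theorem 3.3

*Part (i).* Take any sequence in $\mathcal G(\bar M)$, and drop the unit index 1. Condition on $J_0$ and work on the event of Lemma A.2. Write $\tilde X=\Pi X$ and $\tilde u=\Pi u$. The projections $I-\Pi$ and $I-Q$ have ranks $\bar M$ and $2\bar M$. Hence, for every $h$,
$$E\big\{\|\tilde X-V\|^2+\|\tilde u-\varepsilon\|^2+\|(I-Q)V\|^2+\|(I-Q)E_hV\|^2\big\}\le C\bar M. \tag{B.3}$$
The projection of $\varepsilon$ on the columns of $\tilde X$ has norm $O_p(1)$. Thus $\|e^0-\varepsilon\|^2=O_p(\bar M)$.

Put $f_h=\operatorname{tr}(E_h\Xi)/\operatorname{tr}E_h$, which attains the minimum in Assumption 2.4, and let $W^0=\sum_hE_h/f_h$. Then $\|W^0-\Xi^{-1}\|\le\kappa^2\eta\sqrt T$. Since $\operatorname{Var}\|E_h\varepsilon\|^2\le2\kappa\operatorname{tr}(E_h\Xi)$, we have
$$E\big\{\|E_h\varepsilon\|-\operatorname{tr}(E_h\Xi)^{1/2}\big\}^2\le2\kappa.$$
It follows that
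$$\sum_h(\hat f_h-f_h)^2=O_p\{L(\bar M+L)/T\}=o_p(1). \tag{B.4}$$

By (B.3) and (B.4), both $Z'X$ and $Z'QX$ equal $V'\Xi^{-1}V+o_p(T)$. Their inverses are $O_p(1/T)$, because $V'V\ge X'QX$.

Next, $Z'Q\varepsilon=\sum_h\hat f_h^{-1}\tilde X'E_hQ\varepsilon$. We make three replacements.

1. Replace $\tilde X'E_hQ\varepsilon$ by $V'E_h\varepsilon$. Conditioning on $(\theta,V)$ and using (B.3), the total error is $O_p(L\sqrt{\bar M})$.
2. Replace $\hat f_h$ by $f_h$. Since $\sum_h\|V'E_h\varepsilon\|^2=O_p(T)$, the error is $o_p(\sqrt T)$ by (B.4) and the Cauchy–Schwarz inequality.
3. Replace $W^0$ by $\Xi^{-1}$. The error is $O_p(\eta\sqrt T)$.

Hence $Z'Q\varepsilon=V'\Xi^{-1}\varepsilon+o_p(\sqrt T)$. By (4.1), (4.2) and Lemma A.1(i),
$$\hat\beta-\beta=(V'\Xi^{-1}V)^{-1}V'\Xi^{-1}\varepsilon+o_p(T^{-1/2})+O_p(1)\,\frac{\sqrt{\bar M}\,\nu\hat c}{T}.$$
The studentised first coordinate of the leading term is exactly standard normal. Since $\varphi^{-1/2}\to\infty$, the second part of the radius in (3.3) exceeds the last term with probability tending to one. The sequence of designs was arbitrary, so the interval is honest.

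Finally, $\nu=O_p(T)$. By (B.1), the second part of the radius is
$$O_p\big[\{(1+M)L^4\varphi/T\}^{1/2}\big].$$
This is $o_p(T^{-1/2})$ under the stated condition, which proves equivalence.

*Part (ii).* Pass to a subsequence on which $\bar M/\sqrt N$ is bounded away from zero. Use the second construction in Section B.2, with $m=\bar M-M\le T/2$. Equality in (A.1) gives $T\delta^2=c\min(m^2/N,m/\sqrt N)$. By decreasing $\rho$, we can make $\sqrt T\delta$ equal to a constant $\vartheta>0$.

Suppose an interval is equivalent to $\mathcal I^U$ under $\mathbb P_0$. Its endpoints are then
$$\beta_{11}^0+v_1'w_1/T\pm z/\sqrt T+o_p(T^{-1/2}).$$
By (B.2), this also holds under $\mathbb P_1$.

Given $(P,\sigma_1)$, diagonalising $\Psi$ writes $v_1'w_1$ as a sum of $T$ independent terms with bounded fourth moments. Its mean is $\sigma_1\operatorname{tr}\Psi=0$, and its variance is $T+\|\Psi\|^2=T\{1+o(1)\}$. So $v_1'w_1/\sqrt T$ is asymptotically standard normal for either sign.

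The true slope is $\beta_{11}^0-\sigma_1\delta$. Coverage under $\mathbb P_1$ therefore tends to $\Pr\{|\mathcal N(\vartheta,1)|\le z\}<1-\alpha$, and the interval is not honest. ∎

## C Proofs of the lemmas in Appendix A

### Proof of Lemma A.1

*(i)* Let $B$ attain $\chi$. Put $S_j^*=\operatorname{sign}(\langle S_j,B\rangle)S_j$, with $\operatorname{sign}(0)=1$, and $\gamma=\|ES_j^*\|^2$. Then $\gamma\ge\chi^2$.

Let $U$ be the inner product of the averages of $S_j^*$ over $J_1$ and over $J_2$. Signs are feasible in (3.1), so $U\le\hat g$. Also $EU=\gamma$. The covariance operator $\Omega$ of $S_j^*$ satisfies $0\le\Omega\le E(S_j\otimes S_j)$, so $\|\Omega\|\le\omega$. Therefore
$$\operatorname{Var}U\le2\gamma\omega/n+\omega^2/n^2.$$
By Chebyshev's inequality, with probability at least $1-t^{-2}$ we have $\gamma\le\hat g+t(2\gamma\omega/n)^{1/2}+t\omega/n$. This implies
$$\gamma\le2\hat g+4t^2\omega/n. \tag{C.1}$$

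To bound $\omega$, let $G_{jl}=\langle S_j,S_l\rangle$ and $\hat\omega^2=n^{-2}\sum G_{jl}^2$. In (3.1), take the $a_l$ to be basis vectors and $a_j$ proportional to row $j$ of $G$. Since $|G_{jl}|\le1$, this gives $\hat g\ge\hat\omega^2/\sqrt n$.

Moreover $E\hat\omega^2=\omega^2$ and $\operatorname{Var}\hat\omega^2\le2\omega^2/n$. So with probability at least $1-t^{-2}$,
$$\omega^2\le2\hat\omega^2+2t^2/n\le2t^2\sqrt n\,\hat c^2.$$
As $\hat c\ge n^{-3/4}$, this yields $\omega/n\le\sqrt2\,t\hat c^2$. Substituting in (C.1) gives $\gamma\le8t^3\hat c^2$.

*(ii)* Let $\mathcal B$ be the set of signed averages $n^{-1}\sum_{l\in J_2}\pm S_l$. By (F1),
$$\hat g\le2\max_{B\in\mathcal B}\frac1n\sum_{j\in J_1}|\langle S_j,B\rangle|.$$
Applying (F2) conditionally on $J_2$ gives
$$E\hat g\le2\chi E\max_{B\in\mathcal B}\|B\|+\frac4n\sum_{l\in J_2}E|\langle\bar S_\sigma,S_l\rangle|.$$
The last term is at most $4\omega/\sqrt n$. Also $\max_{\mathcal B}\|B\|=\sup_{\|A\|\le1}n^{-1}\sum_l|\langle S_l,A\rangle|$. By (F2) again, this has mean at most $\chi+2/\sqrt n$. ∎

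### Proof of Lemma A.2

Place the matrices $(X_j,y_j)$, $j\in J_0$, side by side. The result is $F\Lambda+\mathcal E$, where $\Lambda$ has blocks $(\Gamma_j,\Gamma_j\beta_j+b_j)$ and $\mathcal E$ has blocks $(V_j,V_j\beta_j+\varepsilon_j)$.

Since $r\ge M$, Weyl's inequality gives $\|\Pi(F\Lambda+\mathcal E)\|_{sp}\le\|\mathcal E\|_{sp}$. Hence $\|\Pi F\Lambda\|_{sp}\le2\|\mathcal E\|_{sp}$. By (F3), $\|\mathcal E\|_{sp}\le C\sqrt n$ with probability tending to one.

For any $a$,
$$(a'b_j)^2\le2\{a'(\Gamma_j\beta_j+b_j)\}^2+2\kappa^2\|\Gamma_j'a\|^2.$$
Assumption 2.3(a) thus gives $E\Lambda\Lambda'/n\ge I/C$. By (F3) and $M/n\to0$, $\Lambda\Lambda'/n\ge I/(2C)$ with probability tending to one. The claim follows. ∎

### Proof of Lemma A.3

Drop the unit index. The vector $\tilde u=\Pi u$ and the columns $\tilde x_k$ of $\tilde X=\Pi X$ are $C$-sub-Gaussian. By the singular value decomposition, a bilinear form in two sub-Gaussian vectors has $L_2$ norm at most $C$ times the nuclear norm of its matrix. So for any fixed $T\times T$ matrix $A$,
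$$\|\tilde x_k'A\tilde x_{k'}\|_{L_2}\le C\sqrt T\|A\|,\qquad\|\tilde u'A\tilde x_k\|_{L_2}\le C\sqrt{1+M}\,\|A\|. \tag{C.2}$$
For the second bound, split $\tilde u=\Pi Fb+\Pi\varepsilon$. The matrix $F'\Pi A$ has rank at most $M$, and $\varepsilon'\Pi A\tilde x_k$ has conditional second moment at most $\kappa\|A\tilde x_k\|^2$.

By construction,
$$e=\tilde u-\tilde X(\hat\beta-\beta),\qquad\frac{\|\hat\beta-\beta\|}{\nu}\le\frac{\|Z'\tilde u\|}{T^2},\qquad\|e\|\le\kappa\|\tilde u\|,\qquad\|Z\|\le\kappa\|\tilde X\|. \tag{C.3}$$
The third relation holds because $\hat\beta$ minimises the weighted sum of squares.

*Bound on $\chi$.* Write $B=(B_1,\dots,B_K)$ with $\|B\|\le1$, and let $z_k$ be the columns of $Z$. By (C.3),
$$|\langle S,B\rangle|\le\sum_k\Big\{\frac{|\tilde u'B_kz_k|}T+\frac{\|Z'\tilde u\|\,\|\tilde X'B_kz_k\|}{T^2}\Big\}.$$
Expand $z_k=\sum_hw_h\Pi E_h\tilde x_k$, and use $|w_h|\le\kappa$ and (C.2). The three random quantities in the numerators have $L_2$ norms at most $CL\sqrt{1+M}$, $CL\sqrt{(1+M)T}$ and $CL\sqrt T$. The Cauchy–Schwarz inequality gives the bound.

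*Bound on $\omega$.* For fixed $a$, (C.3) gives
$$(T/\nu)|a'e|\le|a'\tilde u|+\kappa\|\tilde X'a\|\|\tilde X\|\|\tilde u\|/T.$$
The right side has $L_4$ norm at most $C\|a\|$. Likewise $\|a'z_k\|_{L_4}\le CL\|a\|$. Conditioning on one of the two units in $\omega^2$, we obtain
$$\omega^2\le CL^2T^{-4}E(\|e\|^2\|Z\|^2)\le CL^2/T^2.$$

*Bound on $\hat R$.* Apply (F2) to each of the $K$ coordinates. A projection of rank $q$ has Frobenius norm $\sqrt q$ and nuclear norm $q$, so
$$E\hat R\le K\chi\sqrt q+2q\sum_kE\Big\|\frac1{n+1}\sum_j\sigma_je_j\tilde x_{jk}'/\nu_j\Big\|_{sp}.$$
By (C.3), $e_j/\nu_j$ is a linear combination of $\tilde u_j$ and the columns of $\tilde X_j$. Its coefficients are at most
$$T^{-1}\Big(1+\max_j\|\tilde X_j\|\|\tilde u_j\|/T\Big).$$
Since $n\le T^2$, this has $L_2$ norm at most $C/T$, by (F3) for a single vector and a union bound. Remove the coefficients by the second part of (F2), conditionally on the data. The Cauchy–Schwarz inequality and (F3) then bound each expected spectral norm by $CT^{-1}\sqrt{T/n}$. ∎

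### Proof of Lemma A.4

Replacing $P$ by $I-P$ changes only the sign of $\Psi$. We may therefore assume $\mu=m/T\le1/2$. Condition (A.1) gives
$$N\rho^2\le cT,\qquad\rho^2\mu\le c/\sqrt N,\qquad\rho^2\le c. \tag{C.4}$$

*Step 1: the second moment.* Let $\tilde P$ be an independent copy of $P$. Put $H=(P-\mu I)(\tilde P-\mu I)$ and $U_p=\operatorname{tr}H^p$.

For symmetric $\Delta,\tilde\Delta$ of spectral norm below $1/2$, the likelihood ratios of $\mathcal N(0,I+\Delta)$ and $\mathcal N(0,I+\tilde\Delta)$ have inner product $\det(I-\Delta\tilde\Delta)^{-1/2}$ under $\mathcal N(0,I)$. Averaging over the signs gives $E\mathcal L^2=EA^N$, where
$$A=\frac12\sum_{\sigma=\pm1}\det(I-\sigma\rho^2H)^{-1}=\exp\Big(\sum_{p\text{ even}}\frac{\rho^{2p}U_p}p\Big)\cosh\Big(\sum_{p\text{ odd}}\frac{\rho^{2p}U_p}p\Big), \tag{C.5}$$
and the sums run over $p\ge1$.

*Step 2: principal angles.* By invariance, let $P$ project on the first $m$ coordinates, and let $\tilde P=OPO'$ with $O$ Haar distributed on $SO(T)$. Let $B$ be the upper left $m\times m$ block of $O$, with squared singular values $t_1,\dots,t_m$.

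Almost surely, $\mathbb R^T$ splits into the common kernel of the two projections and $m$ planes invariant under both (Halmos, 1969). On the common kernel, $H=\mu^2I$. On plane $j$, $H$ has trace $t_j-2\bar\mu$ and determinant $\bar\mu^2$, where $\bar\mu=\mu(1-\mu)$. Its eigenvalues there have modulus at most $\min(1,t_j+3\mu)$. In particular,
$$U_1=\|B\|^2-m\mu,\qquad U_2=\|B'B-2\bar\mu I\|^2+\text{constant}.$$

The block $B$ has the law of $G_1(G'G)^{-1/2}$, where $G$ is a standard Gaussian $T\times m$ matrix and $G_1$ is its top block. Since $m\le T/2$, the usual bounds on Gaussian singular values give an absolute $C_1$ with $\Pr(\|B\|_{sp}\le C_1\sqrt\mu)\ge1/2$. Put
$$\zeta^2=\sum_j(\sqrt{t_j}-C_1\sqrt\mu)_+^2.$$
Then $\zeta$ is the Frobenius distance from $B$ to a spectral ball. It is 1-Lipschitz in $O$ and has median zero. By (F4),
$$Ee^{\lambda T\zeta^2}\le e^{C\lambda}\quad\text{for all small }\lambda\ge0. \tag{C.6}$$

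Separate the indices according to whether $\sqrt{t_j}\le2C_1\sqrt\mu$. This gives $\sum t_j\le C(T\mu^2+\zeta^2)$ and $\sum t_j^3\le C(T\mu^4+\zeta^2)$. Consequently,
$$\|\nabla U_1\|^2\le C(T\mu^2+\zeta^2),\qquad\|\nabla U_2\|^2+\sup_{p\ge3}|U_p|\le C(T\mu^4+\zeta^2). \tag{C.7}$$
Here we used that the Euclidean gradients are $2B$ and $4B(B'B-2\bar\mu I)$.

*Step 3: the means.* Clearly $EU_1=0$. Put $Y=\tilde P-\mu I$. Orthogonal invariance gives
$$EY_{ij}Y_{kl}=x(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+y\,\delta_{ij}\delta_{kl},$$
with Kronecker deltas. The identities $\operatorname{tr}Y=0$ and $\|Y\|^2=T\bar\mu$ force $y=-2x/T$ and $x=T\bar\mu/(T^2+T-2)$. Since $P-\mu I$ is also traceless,
$$0\le EU_2=(x+y)T\bar\mu\le\mu^2. \tag{C.8}$$

*Step 4: exponential moments.* By (F4), (C.6) and (C.7), $Ee^{tU_1}\le2e^{Ct^2\mu^2}$ for $|t|\le T/C$. Hence $\Upsilon=\min(U_1^2/\mu^2,\,T|U_1|)$ satisfies $\Pr(\Upsilon>s)\le4e^{-s/C}$. It follows that
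$$Ee^{\lambda\Upsilon}\le e^{C\lambda}\quad\text{for all small }\lambda\ge0. \tag{C.9}$$
By (C.4), $N\rho^4\mu^2\le c^2$ and $N\rho^4\le c^2T$. So (F4), (C.6) and (C.7) also give
$$E\exp\{\tfrac32N\rho^4(U_2-EU_2)\}\le E\exp\{Cc^4(1+T\zeta^2)\}\le e^{Cc}. \tag{C.10}$$

*Step 5: conclusion.* Let $\psi(s)=\min(s^2,|s|)$. Then $\log\cosh s\le\psi(s)$, and $\psi(s_1+s_2+s_3)\le9\sum_i\psi(s_i)$. By (C.5) and (C.7),
$$N\log A\le\tfrac12N\rho^4U_2+CN\big\{\rho^8(T\mu^4+\zeta^2)+\psi(\rho^2U_1)+\rho^{12}T^2\mu^8+\rho^6\zeta^2\big\}.$$
From (C.4),
$$N\rho^8T\mu^4\le c^4T/N,\qquad N\rho^{12}T^2\mu^8\le c^6T^2/N^2,\qquad N\rho^6\le cT,\qquad N\psi(\rho^2U_1)\le c\Upsilon.$$
Together with (C.8) and $T\le N$, these give
$$N\log A\le\tfrac12N\rho^4(U_2-EU_2)+Cc(1+\Upsilon+T\zeta^2).$$
Hölder's inequality with three equal exponents, and (C.6), (C.9) and (C.10), now yield $EA^N\le e^{Cc}$. ∎
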